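# Credible Models Need a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model is *credible*, in the sense of Wang, Oh, Wang and Wiens, if it favors expert-identified features within groups of correlated features and still predicts as well as its competitors. Their EYE penalty provably has the first property, and it was deliberately made a norm. In this work, we ask whether a norm can have both. It cannot. Every norm with the required structure has, on some one-sparse problem and under every tuning, an error of the same order as unregularized least squares, while the LASSO's error is logarithmic in the dimension. We then show that a convex penalty that tolerates small expert errors and stays close to the LASSO must discount a known feature by a logarithm of its weight. This leads to a convex penalty, the logarithmic informed discount (LID). LID has the required structure, and its prediction error is within a factor $1+\kappa$ of the LASSO's, for any chosen $\kappa>0$, on every design, signal and expert list. Among all methods that defer to the expert as much, it has exactly the smallest worst-case distance from the LASSO fit.

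## 1 Introduction

When several correlated features explain an outcome about equally well, a practitioner would like the model to use the established ones. Wang et al. [1] call a model credible if it does so at no cost in accuracy. Their definition thus has a *structure constraint* and a *performance constraint*.

To meet it, they begin with a mixture of ridge and LASSO penalties. They observe that its preference for known features changes with scale, and they repair this by making the penalty homogeneous. The result is the EYE norm. They prove that EYE has the desired structure for perfectly correlated features, and they support the performance constraint with experiments. They leave open whether EYE is the best way to obtain credibility.

We ask what homogeneity costs. Under a norm, the reward for using a known feature grows in proportion to its weight. When the signal is strong, this reward can outweigh decisive evidence that the expert has named the wrong feature. The reward should grow more slowly, and we find that its rate of growth is forced.

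Our main contributions are:

* proving that no norm meets both constraints on all designs (Theorem 1);
* showing that a convex penalty meeting them robustly must differ from the LASSO by a logarithm (Theorem 2);
* constructing such a penalty, with guarantees that need no assumption on the design or the expert (Theorems 3–5);
* showing that its tradeoff between structure and performance is optimal among all methods (Theorems 6 and 7).

**Table 1: Behavior of penalties on duplicated features, and their error relative to the LASSO.**

| Method | Prefers known features | Dense on known features | Bounded error ratio on all designs |
|---|---|---|---|
| LASSO | no | no | yes |
| weighted LASSO | yes | no | no |
| OWL (strictly decreasing weights) | no | yes | no |
| EYE | yes | yes | no |
| LID | yes | yes | yes |

Section 2 reviews related work. Section 3 gives the obstruction, derives LID and states its properties. Section 4 analyzes two families of synthetic designs, and Section 5 discusses limitations. Proofs are in the Appendix.

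## 2 Related Work

Credibility and EYE were introduced in [1], and credibility was later extended to concept-based models [2]. Other ways to bring prior knowledge into the LASSO [3] reweight the penalty [4, 5]. The elastic net [6] and ordered weighted LASSO (OWL) [7] group correlated features without an expert. That strict convexity equalizes the weights of duplicates is shown in [6]. Hara and Maehara [8] list substitutes for selected features after fitting.

Closest in aim to our performance guarantee is the work of Stokell and Shah [9]. They use held-out data to choose among informed and uninformed fits, and bound the cost of a poor prior. The selected fit may be the plain LASSO, so no structure is guaranteed. We know of no earlier penalty with the structure of [1] and a multiplicative error guarantee on every design.

Slow prediction rates are known for the LASSO [10] and for all separable penalties [11]. The LASSO itself fails in those examples, so they do not measure the cost of credibility. Theorem 1 covers non-separable norms, on problems where the LASSO succeeds. Its proof separates small from large tuning parameters, following the two mechanisms that Bellec [12] calls the noise barrier and the large signal bias.

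Several of our ingredients are classical. The function $|t|-\log(1+|t|)$ is Fair's robust loss [13], used as an imaging penalty by Lange [14]. Theorem 3 adapts the duality gap calculation for logarithmic barriers [15, §11.2] and the idea of counting active features through the prediction error [16]. Logarithmic rewards produce proportional shares in the program of Eisenberg and Gale [17].

## 3 Proposed Approach

We fix notation in 3.1, rule out norms in 3.2, derive the new penalty in 3.3, and state its properties in 3.4.

### 3.1 Definition and Notation

The design $X\in\mathbb R^{n\times d}$ is fixed, with columns $x_1,\dots,x_d$ of unit Euclidean norm. The expert supplies a set $\mathcal K$ of *known* features. The response is $y=f+\xi$, with an arbitrary mean $f$ and noise $\xi$. On this scale, a unit effect of a standardized covariate has weight $\sqrt n$.

An estimator minimizes $L(\theta)+J(\theta)$, where $J$ is a convex penalty. Unless stated otherwise, $L(\theta)=\frac12\|y-X\theta\|^2$ and the *fit* is $\hat f=X\hat\theta$. For the summed logistic loss, the fit is the vector of predicted probabilities. In both cases, $\hat\theta$ is a minimizer exactly when its *score* $\hat z=X^\top(y-\hat f)$ lies in $\partial J(\hat\theta)$. All minimizers have the same fit. We write $\tilde\theta,\tilde f,\tilde z$ for the LASSO, $J=\lambda\|\cdot\|_1$.

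**Definition** (after [1]). A method is *credible* if it meets two constraints.

1. *Structure:* in a relevant group $\mathcal C$ of correlated features, its weights are dense on $\mathcal C\cap\mathcal K$ and sparse on $\mathcal C\setminus\mathcal K$.
2. *Performance:* its accuracy is comparable with that of other regularization methods.

We make the second constraint precise by taking the LASSO as the benchmark. The error $\|\hat f-f\|$ should be at most a constant times $\|\tilde f-f\|$, uniformly over designs, signals and expert lists.

### 3.2 A Natural Approach: Norms

The penalty of [1] is

$$
\mathrm{eye}(\theta)=\|\theta_{\mathcal K^c}\|_1+\sqrt{\|\theta_{\mathcal K^c}\|_1^2+\|\theta_{\mathcal K}\|_2^2}.
$$

Our obstruction needs only a small part of the structure constraint. Let feature 1 be known. A penalty *retains* it if, whenever $x_1=x_2$, no minimizer has $\hat\theta_1=0$ and $\hat\theta_2\ne0$. This follows from preference for known features if feature 2 is unknown, and from density if feature 2 is known. EYE has both properties [1].

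**Theorem 1.** *Let $n\ge d\ge3$ and $\xi\sim\mathcal N(0,\sigma^2I)$. Let $N$ be a norm on $\mathbb R^d$ that retains feature 1. For every sufficiently large $w$, there is a design on which the following hold with $f=wx_2$.*

*(a) With probability at least $1-c_1e^{-c_2d}$, the fit penalized by $\lambda N$ satisfies*

$$\|\hat f-f\|^2\ge\sigma^2d/100\qquad\text{simultaneously for all }\lambda\ge0 .$$

*Here $c_1,c_2>0$ are universal constants.*

*(b) The LASSO with $\lambda=\sigma\sqrt{2\log d}$ satisfies $\mathbb E\|\tilde f-f\|^2\le\sigma^2(4\log d+5)$.*

*For EYE with feature 2 unknown, any $w\ge4\sigma d$ is large enough.*

Unregularized least squares has risk $\sigma^2d$ here. Thus one plausible but wrong entry on the expert's list removes all but a constant factor of the benefit of regularization, however $\lambda$ is tuned.

The signal need not be extreme. With $w=\sigma\sqrt n$ and $d=\lfloor\sqrt n/4\rfloor$, EYE's squared error per observation is at least of order $n^{-1/2}$, while the LASSO's is $O(\log n/n)$. This is consistent with the proofs in [1], which concern structure.

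### 3.3 The Logarithmic Informed Discount (LID) Penalty

To see what should replace a norm, take a known feature $x_1$ and an unknown feature $x_2$ with $x_1^\top x_2=\rho\in(0,1)$. Let $y=wx_2$ with $w>0$. The expert's *misfit* is $w\sqrt{1-\rho^2}$, the distance from $y$ to the span of $x_1$.

A misfit well below the noise level could not be detected, so we want the model to follow the expert up to some fixed misfit. We also want its fit to stay within a bounded distance of the LASSO's, whose error here is at most $\lambda$. These two requirements bound the penalty from opposite sides.

**Theorem 2.** *Let $J:\mathbb R^2\to\mathbb R$ be convex, even in each argument, and independent of $w$ and $\rho$, with $J(0,b)=\lambda|b|$. The following hold as $t\to\infty$.*

*(a) Fix $s>0$. If, for all large $w$, the problem with misfit $s$ has a minimizer with $\hat\theta_2=0$, then*

$$\lambda t-J(t,0)\ge s^2\log t-O(1).$$

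*(b) If $\|\hat f-\tilde f\|\le B$ for all $w$ and $\rho$, then*

$$\lambda t-J(t,0)\le B^2\log t+O(1).$$

Separability is not assumed. For $J=\frac\lambda2\,\mathrm{eye}$, the discount $\lambda t-J(t,0)$ is $\lambda t/2$, far above the permitted order. We therefore define, for $0<\gamma<\lambda$ and $\tau>0$,

$$
\mathrm{lid}(\theta)=\lambda\|\theta\|_1-\sum_{i\in\mathcal K}\mu_i\log\Big(1+\frac{\gamma|\theta_i|}{\mu_i}\Big),
\qquad
\mu_i=\frac{\tau^2}{\sum_{j\in\mathcal K}|x_i^\top x_j|}. \tag{1}
$$

We call $\mu_i$ the *budget* of feature $i$. A known feature orthogonal to the other known features has budget $\tau^2$, and duplicates share their budget. From here on, hats refer to LID, and the LASSO uses the same $\lambda$.

### 3.4 LID Properties

**LID is convex and promotes sparse models:** The slope of (1) in $|\theta_i|$ increases from $\lambda-\gamma$ to $\lambda$ for a known feature, and equals $\lambda$ otherwise. Put

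$$\delta_i=\big(1/\gamma+|\hat\theta_i|/\mu_i\big)^{-1}\ \ (i\in\mathcal K),\qquad \delta_i=0\ \ (i\notin\mathcal K).$$

The optimality conditions are

$$
|\hat z_i|\le\lambda-\delta_i,\qquad \hat z_i\hat\theta_i=(\lambda-\delta_i)|\hat\theta_i|. \tag{2}
$$

In particular, a known feature with $|\hat z_i|\le\lambda-\gamma$ has weight exactly zero. On unknown features, LID is the LASSO penalty.

**LID stays close to the LASSO on every dataset:** Only known features that enter the LASSO model, or nearly enter it, contribute to the difference.

**Theorem 3.** *For squared or logistic loss, and all $X$, $y$ and $\mathcal K$,*

$$
\|\hat f-\tilde f\|^2\le\sum_{i\in\mathcal K:\ |\tilde z_i|>\lambda-\gamma}\mu_i. \tag{3}
$$

*If $\nu=\max_{i\in\mathcal K}|x_i^\top\xi|$ is less than $\lambda-\gamma$, then*

$$
\|\hat f-\tilde f\|\le\frac{\tau}{\lambda-\gamma-\nu}\,\|\tilde f-f\|. \tag{4}
$$

Take $\gamma=\lambda/4$ and $\tau=\kappa\lambda/4$. On the usual event $\nu\le\lambda/2$, we obtain

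$$\|\hat f-f\|\le(1+\kappa)\|\tilde f-f\|.$$

There is no additive remainder and no dependence on the length or quality of the expert's list. On this event, every bound on the LASSO's prediction error transfers to LID.

**LID can match the LASSO at every tuning:** The best $\lambda$ may be too small for (4) to apply. Under Gaussian noise, the comparison still holds in expectation.

**Theorem 4.** *Let $\xi\sim\mathcal N(0,\sigma^2I)$, let $\lambda>0$ be arbitrary, and suppose also that $\gamma\le\sigma^2/(3(\lambda+\sigma))$. For all $X$, $f$ and $\mathcal K$,*

$$
\mathbb E\|\hat f-f\|^2\le(1+2\tau/\gamma)^2\;\mathbb E\|\tilde f-f\|^2 .
$$

**LID is dense on known features and zero on their unknown substitutes:** For a group $\mathcal C$ containing a known feature, write

$$
W=\sum_{j\in\mathcal C}|\hat\theta_j|,\qquad M=\sum_{i\in\mathcal C\cap\mathcal K}\mu_i,\qquad S=\max_{i,j\in\mathcal C}|\hat z_i-\hat z_j|.
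$$

The product $SW$ bounds the first-order change in loss from moving weight $W$ between two members of the group.

**Theorem 5.** *The following hold for squared or logistic loss.*

*(a) If the columns in $\mathcal C$ are identical, then $\hat\theta_{\mathcal C\setminus\mathcal K}=0$ and the weights on $\mathcal C\cap\mathcal K$ are equal.*

*(b) If $W\ge M/\gamma$ and $SW\le\eta M/8$ with $0\le\eta<1$, then $\hat\theta_{\mathcal C\setminus\mathcal K}=0$, and every $i\in\mathcal C\cap\mathcal K$ satisfies*

$$(1-\eta)\frac{\mu_i}{M}\le\frac{|\hat\theta_i|}{W}\le(1+\eta)\frac{\mu_i}{M}.$$

Part (a) is the structure proved for EYE in [1]. It holds at every scale, so homogeneity is not needed to obtain it.

## 4 Validation on Synthetic Designs

The synthetic experiments in [1] vary the collinearity within independent groups and the accuracy of the expert. We study the same two factors analytically, which lets us compare LID with all other methods.

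### 4.1 Varying the Collinearity Within a Group

Theorem 5(b) is stated in terms of the fitted model. For orthogonal groups, its conditions follow from conditions on the true model.

**Theorem 6.** *Let $f=X\theta^*$ and $\xi\sim\mathcal N(0,\sigma^2I)$. For $\alpha\in(0,1)$ and $\kappa\in(0,1]$, take*

$$\lambda\ge2\sigma\sqrt{2\log(d^2/\alpha)},\qquad\gamma=\lambda/4,\qquad\tau=\kappa\lambda/4.$$

*Consider groups $\mathcal C$ that contain a known feature, are orthogonal to all other features, and have $\theta^*_{\mathcal C}\ge0$. For such a group, put $w=\|\theta^*_{\mathcal C}\|_1$ and $\epsilon=\max_{i,j\in\mathcal C}\|x_i-x_j\|$. With probability at least $1-\alpha$, both statements below hold.*

*(a) In every such group with $w\ge2\lambda$ and $w\epsilon\le\kappa^2\lambda/800$, the unknown weights are zero. The known weights are nonzero and within a factor 4 of one another in magnitude.*

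*(b) $\|\hat f-f\|\le(1+\kappa)\|\tilde f-f\|$.*

For fixed $\kappa$, no method can improve on the range $w\epsilon=O(\lambda)$. In the two-feature problem of Section 3.3 with noise added, a model that omits $x_2$ has error at least $w\epsilon/\sqrt2$. The LASSO's root mean squared error is at most $\lambda+\sqrt2\sigma$ (see A.1). When $w\epsilon\gg\lambda$, dropping the unknown feature therefore violates the performance constraint.

### 4.2 Varying the Size of the Expert's Error

Now let every known feature be an imperfect proxy for a true one. Take linearly independent known features $x_1,\dots,x_k$ with Gram matrix $\Sigma$, and orthonormal vectors $u_1,\dots,u_k$ orthogonal to them. For fixed misfits $s_i>0$, define the unknown features and the response by

$$
x_i'=\rho_ix_i+\frac{s_i}{w}u_i,\qquad \rho_i=\sqrt{1-s_i^2/w^2},\qquad y=f=w\sum_{i=1}^kx_i'.
$$

**Theorem 7.** *The following hold as $w\to\infty$.*

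*(a) If $s_i^2<\mu_i$ for all $i$, then LID eventually uses only known features.*

*(b) Every fit that uses only known features has squared distance at least $\sum_is_i^2$ from $f$, and at least $\sum_is_i^2-o(1)$ from $\tilde f$.*

*(c) $\|\tilde f-f\|^2\to\lambda^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1$.*

**LID is optimal, including the constant:** Fix the known features, and consider any method, convex or not, that follows the expert in the cases covered by (a). Letting $s_i^2\uparrow\mu_i$ in (b), its worst-case squared distance from the LASSO fit is at least $\sum_i\mu_i$. By (3), LID never exceeds this value, whatever the unknown features and the response. The case $k=1$ also shows that both constants in Theorem 2 are sharp.

**Correlated features must share their budget:** Suppose the known features have common correlation $\varrho\in[0,1)$ and common misfit $s$. Then $\mathbf 1^\top\Sigma^{-1}\mathbf 1=k/(1+(k-1)\varrho)$. By (b) and (c), a method whose error is at most $A$ times the LASSO's can follow the expert for all large $w$ only if

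$$s^2\le\frac{A^2\lambda^2}{1+(k-1)\varrho}.$$

This is the budget in (1) with $\tau=A\lambda$.

## 5 Discussion & Conclusion

The two constraints that define credibility can be met together by a convex penalty, but not by a norm. Tolerating a fixed expert error requires a discount that grows at least logarithmically, and matching the LASSO allows no more. LID has this form and attains the resulting tradeoff exactly.

Our results have several limitations. They concern prediction error on a fixed design, and we have not evaluated LID on real data. The benchmark is the LASSO, rather than every possible regularizer. Since (4) also limits improvement, LID with small $\kappa$ gives up the gains that a stronger prior can bring when the expert is right. Theorem 2 does not cover penalties that depend on the correlations between known and unknown features. Finally, like EYE, LID does not break ties between duplicates that are all unknown.

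## Appendix

### A.1 No norm is credible (Theorem 1)

*A gap in the norm.* Let $e_j$ be the coordinate vectors of $\mathbb R^d$, let $v_t=te_1+(1-t)e_2$, and fix orthonormal $u_1,\dots,u_d\in\mathbb R^n$.

Suppose $t=0$ minimizes $N(v_t)$ over $\mathbb R$. Then some $z\in\partial N(e_2)$ has $z_1=z_2$. On the design $(u_2,u_2,u_3,\dots,u_d)$ with $y=u_2+\sum_{j\ge2}z_ju_j$, the score of $e_2$ is $z$. So $e_2$ is a minimizer, contradicting retention.

Rescale $N$ so that $\max_jN(e_j)=1$, which gives $N\le\|\cdot\|_1$. By convexity, some $t\in[-1,1]$ has

$$\Delta:=N(e_2)-N(v_t)\in(0,1].$$

For EYE with feature 2 unknown, $N=\mathrm{eye}/2$, and $t=1$ gives $\Delta=1/2$.

*The design.* Let $w\ge\sigma d/\Delta^2$ and $\epsilon=\sigma\sqrt d/(\Delta w)$, so that $\epsilon\le\Delta/\sqrt d$. Put $x_j=u_j$ for $j\ge2$. Let $x_1$ be a unit vector in the span of $u_1,u_2$ with $\|x_1-x_2\|=\epsilon$.

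*Proof of (a).* Suppose that, for some $\lambda$, the error $g=f-\hat f$ has $\|g\|<\sigma\sqrt d/10$. The score $z=X^\top(\xi+g)$ lies in $\lambda\,\partial N(\hat\theta)$. Hence

$$z^\top v\le\lambda N(v)\ \text{ for all }v,\qquad z^\top\hat\theta=\lambda N(\hat\theta),\qquad\|z\|_\infty\le\lambda .$$

*Case 1: $\lambda\le\sigma$.* Each $j\ge3$ with $|u_j^\top\xi|\ge2\sigma$ has $|u_j^\top g|\ge\sigma$. So there are fewer than $d/100$ such indices. Their number is binomial, with $d-2$ trials and success probability above $0.04$. By Hoeffding's inequality, this event has probability exponentially small in $d$.

*Case 2: $\lambda>\sigma$.* Put $h=\hat\theta-we_2$, so that $Xh=-g$. The Gram matrix of $x_1,x_2$ has least eigenvalue $\epsilon^2/2$, and $d\le\epsilon^{-2}$. By Cauchy–Schwarz,

$$\|h\|_1\le\sqrt{4/\epsilon^2+d}\;\|g\|\le\sqrt5\,\|g\|/\epsilon\le\Delta w/4 .$$

Therefore

$$wz_2=z^\top\hat\theta-z^\top h\ge\lambda\big(wN(e_2)-2\|h\|_1\big)\ge\lambda w\big(N(e_2)-\Delta/2\big).$$

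It follows that

$$|z_2-z_1|\ge t(z_2-z_1)=z_2-z^\top v_t\ge\lambda\Delta/2\ge\sigma\Delta/2 .$$

Let $\zeta=(x_2-x_1)^\top\xi/\epsilon\sim\mathcal N(0,\sigma^2)$. We also have

$$|z_2-z_1|\le\epsilon(|\zeta|+\|g\|)\le\Delta|\zeta|/\sqrt d+\sigma\Delta/10.$$

Thus $|\zeta|\ge0.4\,\sigma\sqrt d$, an event of probability at most $e^{-0.08d}$.

Neither exceptional event depends on $\lambda$, which proves (a).

*Proof of (b).* The LASSO separates into the block $\{1,2\}$ and $d-2$ single coordinates. Let $P$ be the projection onto the span of $u_1,u_2$. Without noise, the block's fit is $(w-\lambda)_+x_2$, as its score confirms. A convex penalized least squares fit is 1-Lipschitz in $y$. So the block's error is at most $\lambda+\|P\xi\|$, with mean square at most $2\lambda^2+4\sigma^2$.

Each other coordinate soft-thresholds pure noise and contributes

$$\mathbb E(|u_j^\top\xi|-\lambda)_+^2\le\sigma^2e^{-\lambda^2/2\sigma^2}=\sigma^2/d.$$

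Summing gives (b). ∎

### A.2 The logarithm is forced (Theorem 2)

Every subgradient $z$ of $J$ has $|z_2|\le\lambda$, because its affine minorant lies below $J(0,b)=\lambda|b|$. The score at $\theta=(a,b)$ is given by

$$
z_2=w-b-\rho a,\qquad z_1=\rho z_2-(1-\rho^2)a. \tag{5}
$$

*Proof of (a).* For large $t$, take $w=t+\lambda$ and $1-\rho^2=s^2/w^2$, and let $(a,0)$ be a minimizer. Since $z_2\le\lambda$, (5) gives $a\ge t$, and then

$$z_1\le\lambda-\frac{s^2t}{(t+\lambda)^2}.$$

Now $z_1$ is a subgradient of $J(\cdot,0)$ at $a\ge t$. So the left derivative of $J(\cdot,0)$ at $t$ obeys the same bound. Integrating in $t$ proves (a).

*Proof of (b).* Fix $a>0$, $b\ge0$ and $z\in\partial J(a,b)$. We claim that

$$
z_2-z_1\le\min\{\lambda,\ B^2(a+\lambda)/a^2\}. \tag{6}
$$

Evenness gives $z_1\ge0$, and hence the first bound. For the second, we may assume $z_1<z_2$.

As $\rho$ runs from 0 to 1, the expression $\rho z_2-(1-\rho^2)a$ runs from $-a$ to $z_2$. So it equals $z_1$ for some $\rho\in(0,1)$. With $w=z_2+b+\rho a>0$, both equations in (5) hold, and $(a,b)$ is a minimizer for these data.

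The LASSO fit is a multiple of $x_2$, so $a^2(1-\rho^2)\le B^2$. Therefore

$$z_2-z_1=(1-\rho)z_2+(1-\rho^2)a\le(1-\rho^2)(\lambda+a)\le B^2(a+\lambda)/a^2,$$

which proves (6).

For almost every $a$, the convex function $a\mapsto J(a,t-a)$ has derivative $z_1-z_2$, where $z\in\partial J(a,t-a)$. Hence

$$\lambda t-J(t,0)\le\int_0^t\min\{\lambda,\ B^2(a+\lambda)/a^2\}\,da=B^2\log t+O(1).\qquad∎$$

### A.3 Comparison with the LASSO (Theorem 3)

For both losses, the fit is obtained by applying a nondecreasing 1-Lipschitz function to each entry of $X\theta$. Thus

$$
\|\hat f-\tilde f\|^2\le(\hat f-\tilde f)^\top X(\hat\theta-\tilde\theta)=(\tilde z-\hat z)^\top\hat\theta+(\hat z-\tilde z)^\top\tilde\theta .
$$

The last term is nonpositive, since $\|\hat z\|_\infty\le\lambda$ and $\tilde z^\top\tilde\theta=\lambda\|\tilde\theta\|_1$. By (2),

$$
\|\hat f-\tilde f\|^2\le\sum_i|\hat\theta_i|\,\big(|\tilde z_i|-\lambda+\delta_i\big).
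$$

We have $|\tilde z_i|\le\lambda$ and $\delta_i\le\gamma$. So a term can be positive only if $i\in\mathcal K$ and $|\tilde z_i|>\lambda-\gamma$. Such a term is at most $|\hat\theta_i|\delta_i\le\mu_i$. This proves (3).

Let $\Lambda=\mathrm{diag}(\mu_i)_{i\in\mathcal K}$. By (1), the symmetric matrix $\tau^2\Lambda^{-1}-X_{\mathcal K}^\top X_{\mathcal K}$ is diagonally dominant with nonnegative diagonal, hence positive semidefinite. So $\|X_{\mathcal K}\Lambda^{1/2}\|_{\rm op}\le\tau$, or equivalently

$$
\sum_{i\in\mathcal K}\mu_i(x_i^\top v)^2\le\tau^2\|v\|^2\qquad\text{for all }v. \tag{7}
$$

Every index counted in (3) has

$$|x_i^\top(f-\tilde f)|=|\tilde z_i-x_i^\top\xi|\ge\lambda-\gamma-\nu.$$

Applying (7) to $v=f-\tilde f$ gives (4). ∎

### A.4 Arbitrary tuning (Theorem 4)

Rescale so that $\sigma=1$. Fix $i\in\mathcal K$ and write $\tilde z_i=Z+V$, where $Z=x_i^\top\xi$ is standard normal and $V=x_i^\top(f-\tilde f)$. Let $Q(t)=\Pr(|Z|>t)$, which equals 1 for $t\le0$.

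The normal hazard rate at $t\ge0$ is at most $(t+\sqrt{t^2+4})/2\le t+1$ [18]. Since $3\gamma(\lambda+1)\le1$,

$$Q(\lambda-2\gamma)\le e^{3\gamma(\lambda+\gamma+1)}Q(\lambda+\gamma)\le e^{4/3}Q(\lambda+\gamma)\le4Q(\lambda+\gamma).$$

Because $|Z+V|\le\lambda$, the event $|Z|\ge\lambda+\gamma$ implies $|V|\ge\gamma$. Also, if $|\tilde z_i|>\lambda-\gamma$ and $|V|<\gamma$, then $\lambda-2\gamma<|Z|<\lambda+\gamma$. Hence

$$
\Pr(|\tilde z_i|>\lambda-\gamma)\le\Pr(|V|\ge\gamma)+3Q(\lambda+\gamma)\le4\Pr(|V|\ge\gamma)\le4\,\mathbb EV^2/\gamma^2 .
$$

Multiply by $\mu_i$ and sum over $\mathcal K$. By (3) and (7),

$$\mathbb E\|\hat f-\tilde f\|^2\le(2\tau/\gamma)^2\,\mathbb E\|\tilde f-f\|^2.$$

Minkowski's inequality completes the proof. ∎

### A.5 Structure within a group (Theorem 5)

Part (a) is trivial if $W=0$, so assume $W>0$. Put $\bar\delta=(1/\gamma+W/M)^{-1}$, and let $t_i=|\hat\theta_i|/\mu_i$ for $i\in\mathcal C\cap\mathcal K$. In case (a), $S=0$. In case (b), $\bar\delta\ge M/(2W)$ and $\bar\delta-S\ge M/(4W)$. In both cases, $S<\bar\delta$.

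Let $q$ minimize $t_i$. Since $\sum_i\mu_it_i\le W$, we have $t_q\le W/M$, and so $\delta_q\ge\bar\delta$. Every unknown $j\in\mathcal C$ then has

$$|\hat z_j|\le|\hat z_q|+S\le\lambda-\bar\delta+S<\lambda.$$

Thus $\hat\theta_j=0$ by (2).

Now $\sum_i\mu_it_i=W$. If $p$ maximizes $t_i$, then $t_p\ge W/M>0$ and $\delta_p\le\bar\delta$. By (2),

$$\lambda-\delta_p=|\hat z_p|\le|\hat z_q|+S\le\lambda-\delta_q+S .$$

So the interval $[\delta_p,\delta_q]$ has length at most $S$. It contains $\bar\delta$ and every $\delta_i$ with $i\in\mathcal C\cap\mathcal K$. Therefore

$$\Big|t_i-\frac WM\Big|=\Big|\frac1{\delta_i}-\frac1{\bar\delta}\Big|\le\frac{S}{\bar\delta(\bar\delta-S)} .$$

In case (b), the right side is at most $\eta W/M$, as required. In case (a), it is zero. Duplicates have equal budgets and equal scores, so their weights agree in magnitude and sign. ∎

### A.6 Orthogonal groups (Theorem 6)

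By a union bound over at most $d^2$ vectors, with probability at least $1-\alpha$ we have $|v^\top\xi|\le\lambda\|v\|/2$ whenever $v$ is a column or a difference of two columns. We work on this event. Part (b) follows from (4).

For (a), the assumptions give $\epsilon\le1/1600$. All correlations in $\mathcal C$ therefore lie in $[1-\epsilon^2/2,\,1]\subset[0.99,1]$. If $\mathcal C$ has $m$ known members, orthogonality gives $\tau^2/m\le\mu_i\le\tau^2/(0.99m)$ for each of them. In particular, $M\ge\tau^2$ and $M/\gamma\le0.26\lambda$.

*Lower bound on $W$.* For any $i\in\mathcal C$,

$$W\ge x_i^\top\hat f=x_i^\top f+x_i^\top\xi-\hat z_i\ge0.99w-1.5\lambda\ge0.48\lambda\ge M/\gamma .$$

*Upper bound on $W$.* Put $g=X_{\mathcal C}\theta^*_{\mathcal C}$ and $\hat g=X_{\mathcal C}\hat\theta_{\mathcal C}$. Orthogonality gives $X_{\mathcal C}^\top(g-\hat g)=\hat z_{\mathcal C}-X_{\mathcal C}^\top\xi$. By (2),

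$$\lambda W/4\le(g-\hat g)^\top\hat g\le(g-\hat g)^\top g\le3\lambda w/2 .$$

Hence $W\le6w$.

*Bound on $S$.* For $i,j,l\in\mathcal C$ we have $|(x_i-x_j)^\top x_l|\le\epsilon^2/2$. So $S\le\epsilon\lambda/2+\epsilon^2(w+W)/2$, and

$$SW\le3\lambda w\epsilon+21(w\epsilon)^2\le\frac{\kappa^2\lambda^2}{256}=\frac{\tau^2}{16}\le\frac M{16}.$$

Theorem 5(b) applies with $\eta=1/2$. The ratio of the magnitudes of any two known weights is then at most $3/0.99<4$. ∎

### A.7 Optimality (Theorem 7)

*Proof of (a).* Let $a$ minimize the LID objective over the known features alone, and write $\rho=(\rho_1,\dots,\rho_k)^\top$. The known scores $z=\Sigma(w\rho-a)$ are bounded by $\lambda$, so $a_i=w+O(1)$. Hence $z_i=\lambda-\delta_i>0$ for large $w$, and $w\delta_i\to\mu_i$.

The score of $x_i'$ at this fit is $\rho_iz_i+s_i^2/w$. It is positive and at most $\lambda-\delta_i+s_i^2/w$, which is eventually less than $\lambda$. So $(a,0)$ satisfies (2) for the full problem. All minimizers share its scores, and therefore all vanish on the unknown features.

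*Proof of (b) and (c).* Let $r=y-\tilde f$, and define

$$p_0=\lambda X_{\mathcal K}\Sigma^{-1}\mathbf 1,\qquad p=p_0+\lambda\sum_i\frac{(1-\rho_i)w}{s_i}\,u_i .$$

Then $x_i^\top p=x_i'^\top p=\lambda$ for all $i$, and $p\to p_0$. Since $\tilde f^\top p\le\lambda\|\tilde\theta\|_1=\tilde f^\top r$,

$$0\le w\sum_i(\lambda-x_i'^\top r)=y^\top(p-r)\le r^\top(p-r)\le\|p\|^2/4 .$$

This gives both $\|r\|\le\|p\|$ and $x_i'^\top r\to\lambda$. As $x_i'\to x_i$ and $r$ is bounded, we also have $x_i^\top r\to\lambda$. So the projection of $r$ onto the span of the known features tends to $p_0$.

Since $\|r\|\le\|p\|\to\|p_0\|$, the remaining component of $r$ tends to zero. Thus $r\to p_0$, which proves (c).

Finally, $u_i^\top f=s_i$ and $u_i^\top\tilde f=s_i-u_i^\top r\to s_i$. A fit that uses only known features is orthogonal to every $u_i$, and (b) follows. ∎
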